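# SPOOL: NEAR-INSTANCE-OPTIMAL EXACT REFINEMENT FOR ARBITRARY DATA AND GAUSSIAN QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact refinement discards a nearest-neighbor candidate once a partial read of its record proves that it is too far from the query. PANORAMA does so by learning a rotation and reading coordinates in a fixed order. How much more could a nonlinear encoding, or a reading order chosen by the query, save? We answer this question, up to constant factors, for *every* data distribution and independent Gaussian queries of any mean and covariance. We construct SPOOL, a code that stores one bit stream per vector and is always read from the front. Suppose any exact method bounds a squared distance to within $g$ using $R$ bits, addresses included. Then the first $O(R/\varepsilon^2)$ bits of SPOOL bound it to within $(1+\varepsilon)g$. This holds with probability at least $1-2^{1-R}$, for all $g$ between $2^{-2^R}$ and $2^{2^R}$, in every dimension. For unit-norm data and centered queries we also identify the best attainable accuracy as a local chaining integral. The proofs rest on a small-probability extension of Sudakov's inequality. Our results concern bits read rather than running time: SPOOL needs the two distributions and has exponentially large codebooks.

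## 1 INTRODUCTION

A vector index returns candidates, and a refinement stage decides which of them are nearest to the query. PANORAMA (2025) reports that this stage dominates query time on neural embeddings. It rotates the data so that leading coordinates carry most of the energy, and bounds the unread tail by Cauchy–Schwarz. Its analysis assumes exponentially decaying tails and compares the resulting cost with a full scan.

That comparison does not show whether the design is the right one. A rival could exploit structure that no rotation exposes. It could also store a long, redundant record and fetch only the words relevant to the current query. For some query distributions, such random access saves an exponential factor (Section 7.3). We show that for Gaussian queries it saves at most a constant factor, given a small slack in the bound, whatever the data look like.

- **One stream against all methods.** For each data distribution and Gaussian query distribution, a single sequential code competes with every exact method on all but an exponentially small fraction of pairs. It pays a factor $O(\varepsilon^{-2})$ in bits and $1+\varepsilon$ in accuracy (Theorem 1).

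- **The optimal accuracy.** A chaining integral of the local data mass limits every exact method, up to constants, whenever queries contain independent Gaussian noise. SPOOL attains this limit for unit-norm data and centered Gaussian queries (Theorem 2).

- **A Gaussian inequality.** Only few well-separated indices of a Gaussian process can each have a non-negligible chance of being nearly maximal (Theorem 3).

- **Consequences for search.** On an i.i.d. database the guarantee carries over to $k$NN refinement behind any index (Theorem 4). For log-concave data and Gaussian queries with matching mean and covariance, quantized PCA coordinates are already optimal up to constants (Corollary 1).

## 2 RELATED WORK

**Exact pruning methods** include the VA-file (Weber et al., 1998), STEPWISE (Kashyap & Karras, 2011), and PANORAMA. BOND (de Vries et al., 2002) lets the query choose the coordinate order. Seidl & Kriegel (1998) and Fagin et al. (2003) prove optimality of access schedules for a *given* representation. We compete against all per-vector representations. Our pointwise comparison is modeled on the competitive optimality of Shannon codes (Cover, 1991).

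**Similarity identification** is the closest theory. Building on Ahlswede et al. (1997), it asks how short a signature can be when false dismissals are forbidden. Ingber et al. (2015) find the asymptotic rate for i.i.d. Gaussian coordinates and point out the difficulty of a general converse. Ingber & Weissman (2013) treat discrete memoryless sources, and Wu et al. (2020) treat correlated Gaussian coordinates. These works give sharp rates for signatures that are read in full. We give up sharp constants in order to cover arbitrary sources, finite dimensions, and query-dependent reads.

**Interaction in estimation** is studied by Hadar et al. (2019) for correlations. Balasubramanian et al. (2026) separate query-dependent reading from full reading for inner products. Both concern estimation error, whereas our bounds must always be valid.

**Gaussian processes** supply our tools. Theorem 3 extends Sudakov's minoration and is related to the link between small balls and entropy (Kuelbs & Li, 1993). Unlike those results, it allows a different rare event for each index. Its proof differentiates a transport cost along a diffusion (Otto & Villani, 2000) while revealing the other variable through Gaussian noise (Eldan, 2013). This pairing was suggested by the entropic Blaschke–Santaló inequality (Fathi, 2018) and its stochastic proof (Courtade et al., 2024).

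## 3 SPOOL: DISTANCE CERTIFICATES

Let $\mu$ be the data distribution on $\mathbb R^d$. A *cell* is a closed subset of its support. Knowing that $x$ lies in a cell $A$ yields the lower bound $\operatorname{dist}(q,A)^2$ on $\|q-x\|^2$. Its error is

$$\operatorname{gap}(q,x,A)=\|q-x\|^2-\operatorname{dist}(q,A)^2 .$$

The cell prunes $x$ at threshold $\tau$ precisely when this gap is below the *margin* $\|q-x\|^2-\tau$.

Consider any method that stores a record for each vector, reads some of its words, and outputs an always valid lower bound. That bound must hold for every vector whose record agrees with the words read. The addresses and contents read therefore form a *certificate* that specifies a cell. We charge for both, in a prefix-free encoding, so at most $2^R$ certificates have at most $R$ bits. If a record has at most $2^w$ words of $w$ bits, charging for addresses at most doubles the cost. For a randomized exact method, we fix its coins.

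**Definition 1** (Rival). *An $R$-bit family $\mathcal A$ is a collection of at most $2^R$ cells. Its gap is*

$$\operatorname{gap}_{\mathcal A}(q,x)=\min\{\operatorname{gap}(q,x,A):x\in A\in\mathcal A\},\qquad \min\emptyset=\infty .$$

The rival is thus handed its best certificate for each pair at no cost.

**Definition 2** (Stream code). *A stream code maps $x$ to a sequence of blocks, independently of the query. Each block is blank or names a cell containing $x$. The bound $\mathsf{LB}^{\ell}(q,x)$ is the largest $\operatorname{dist}(q,P)^2$ over cells $P$ named in the first $\ell$ bits, or zero if there are none. Its error is $\operatorname{gap}_\ell(q,x)=\|q-x\|^2-\mathsf{LB}^\ell(q,x)$.*

Algorithm 1 is the usual best-first schedule. Here $F$ is the cost in bits of fetching a full vector.

---

**Algorithm 1** SPOOL: Sequential Refinement

1. Put all candidates in a priority queue with key $0$.
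2. Remove a candidate with the smallest key.
3. If its key is an exact distance, output it. Stop after $k$ outputs.
4. Otherwise read its next bit and update its key to $\mathsf{LB}^\ell$. If $F$ bits have already been read, fetch the vector and use its exact squared distance instead. Reinsert the candidate.
5. Return to line 2.

---

Keys are always valid lower bounds, so the output is exact for every input. Distributional assumptions affect only the cost.

## 4 THEORETICAL GUARANTEES

We state the results here and prove them in Appendix A.

**Notation.** The letters $C,c$ denote positive absolute constants. We write $I_R=[2^{-2^R},2^{2^R}]$. Already $I_{11}$ contains every positive finite double-precision number. We use the following assumptions.

A1. *Arbitrary data:* $x\sim\mu$ for any Borel probability measure $\mu$, and $q$ is independent of $x$.

A2. *Gaussian component:* $q=\Sigma^{1/2}y$ with $\Sigma$ positive definite and $y=G+W$, where $G$ is standard Gaussian and $W$ is independent of $G$.

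A3. *Concentration:* for some $\kappa\ge1$, every convex 1-Lipschitz $\varphi$ satisfies $\mathbb E e^{t(\varphi(y)-\mathbb E\varphi(y))}\le e^{\kappa^2t^2/2}$ for all real $t$.

Every nondegenerate Gaussian query distribution satisfies A2 and A3 with constant $W$ and $\kappa=1$.

**Theorem 1** (Instance optimality up to slack). *Assume A1–A3 and let $0<\varepsilon\le1$. There is a stream code, depending only on the two distributions and $\varepsilon$, with the following property. For every integer $R\ge1$ and every $R$-bit family $\mathcal A$, there is a set $U$ with $\mu(U)\le4^{-R}$ such that, for each $x\notin U$, with probability at least $1-2^{-R}$ over $q$,*

$$\operatorname{gap}_{\mathcal A}(q,x)\le g\ \Longrightarrow\ \operatorname{gap}_{\ell}(q,x)\le(1+\varepsilon)g\quad\text{for all }g\in I_R,\qquad \ell=\frac{C\kappa^2R}{\varepsilon^2}. \tag{1}$$

The code is chosen before the rival and serves all budgets at once.

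To describe the accuracy it reaches, let $B(x,r)$ be the closed ball in the metric $\rho(x,x')=2\|\Sigma^{1/2}(x-x')\|$. Define the *chaining tail*

$$T_t(x)=\int_0^\infty\sqrt{\Big(\ln\frac1{\mu(B(x,r))}-t\Big)_+}\;dr .$$

It measures the structure near $x$ that remains unresolved after $t$ nats.

**Theorem 2** (Optimal accuracy). *Assume A1 and A2, and let $R\ge1$ be an integer. Each of the following implications holds for all $g\in I_R$ with probability at least $1-2^{1-R}$ over $(x,q)$.*

*(a) For any fixed $R$-bit family $\mathcal A$: if $\operatorname{gap}_{\mathcal A}(q,x)\le g$, then $T_{CR}(x)\le Cg$.*

*(b) For unit-norm data, $W=0$, and the code of Theorem 1 with $\varepsilon=1$: if $T_R(x)\le g$, then $\operatorname{gap}_{CR}(q,x)\le Cg$.*

Part (a) does not need A3, so $W$ may be arbitrary there. Theorems 1 and 2 both use the following inequality.

**Theorem 3** (Few near-maximizers). *Let $z_1,\dots,z_n\in\mathbb R^d$ have pairwise distances at least $a>0$. Let $\xi_i=\langle G,z_i\rangle+b_i$ with arbitrary real $b_i$, and let $g,L\ge0$. If $\Pr[\xi_i\ge\max_j\xi_j-g]\ge e^{-L}$ for every $i$, then*

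$$\ln n\le 10L+128\,g^2/a^2+3 .$$

Neither the dimension nor the diameter of the points appears. In particular, $L$ is paid only once, however many distance scales the points occupy.

## 5 CONSTRUCTING THE STREAM

The stream has one block for each $R=1,2,4,\dots$. For block $R$, let the set of *levels* $\mathcal G_R$ consist of the integer powers of $1+\varepsilon/3$ in $[2^{-2^R},2^{2^R+1}]$. Then $|\mathcal G_R|\le2^{R+3}/\varepsilon$. Put

$$L=(2R+2)\ln2,\qquad K=\exp\big(4\cdot10^4\kappa^2L/\varepsilon^2\big),\qquad \eta=\frac{e^{-L}}{2^RK|\mathcal G_R|}. \tag{2}$$

Call a cell $P$ *$g$-tight* if every $x\in P$ satisfies

$$\Pr_q\big[\operatorname{gap}(q,x,P)>(1+\varepsilon/3)g\big]\le e^{-L}.$$

For each level $g$ separately, repeatedly select a $g$-tight cell that contains $\mu$-mass at least $\eta$ not yet covered at that level. Stop when no such cell exists, which takes at most $1/\eta$ selections.

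Block $R$ of $x$ names a selected cell containing $x$, at the smallest level that has one. It is blank if there is none. Its length is

$$\big\lceil\log_2(1+|\mathcal G_R|/\eta)\big\rceil=O(\kappa^2R/\varepsilon^2).$$

The prefix ending with this block obeys the same bound, because the budgets double.

A rival cell may be useful for only a tiny fraction of queries, whereas a tight cell must work for almost all of them. Theorem 3 bridges this difference. It splits the useful part of any rival cell into at most $K$ pieces, each so small that concentration makes it tight.

## 6 INTEGRATION WITH INDEXES

An index chooses candidates by looking at the query, and a rival may train its encoding on the database itself. The failure probabilities in Theorem 1 are small enough to allow both.

Let $x_1,\dots,x_N$ be i.i.d. from $\mu$ and independent of $q$, with $N\ge2$. An arbitrary index returns at least $k$ candidates. Let $\tau$ be their $k$th smallest squared distance, and let $\Delta_i=\|q-x_i\|^2-\tau$.

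The rival may compute an $M$-bit shared model from the database. Each record then depends only on its own vector and that model. Let $R_i$ be the length of the shortest rival certificate for $x_i$ with gap below $\Delta_i/(1+\varepsilon)$. This is the cost of pruning $x_i$ with a small part of its margin to spare.

**Theorem 4** ($k$NN refinement). *Assume A1–A3 and let $0<\delta<1$. With probability at least $1-\delta$, Algorithm 1 reads at most*

$$C\kappa^2\varepsilon^{-2}\big(R_i+\log_2(N/\delta)\big)$$

*bits of each candidate with $\Delta_i\in[2^{-N},2^N]$, apart from at most $M/\log_2N$ exceptions. It never reads more than $2F$ bits of any candidate.*

A model trained on independent data counts as $M=0$, whatever its size.

## 7 CONSEQUENCES FOR ENERGY COMPACTION

### 7.1 WHEN THE SPECTRUM SUFFICES

Suppose $\mu$ has nonsingular covariance $\Lambda$. Let $s_1\ge\dots\ge s_d$ be the square roots of the eigenvalues of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$. For $\theta>0$, put

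$$H(\theta)=\sum_i\big(\ln(s_i/\theta)\big)_+,\qquad D(\theta)=\sum_i\min(s_i,\theta).$$

**Corollary 1** (Log-concave data). *Assume A1 and A2, with $\mu$ log-concave. Every $R$-bit family with $R\le cH(\theta)$ has gap above $cD(\theta)$ with probability at least $1-2^{1-R}$. If $q$ is Gaussian with the mean of $x$ and covariance $\Sigma=\Lambda$, then scalar quantization in the PCA basis attains expected gap at most $6D(\theta)$ with $O(H(\theta))$ expected bits.*

In this setting, a simple and efficient form of energy compaction is optimal up to constants in both bits and accuracy.

### 7.2 WHEN IT DOES NOT

For even $d$, let $x=\sqrt{2/d}\,(\cos2\pi ju,\sin2\pi ju)_{1\le j\le d/2}$ with $u$ uniform on $[0,1]$, and let $q\sim N(0,I/d)$. The data have covariance $I/d$. After any rotation and at most $d/2$ coordinates, PANORAMA's expected gap is therefore

$$2\,\mathbb E\|q_{\rm tail}\|\;\mathbb E\|x_{\rm tail}\|\ge c .$$

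However, $\mu(B(x,r))\ge\min\{1,r/(2\pi\sqrt d)\}$, so $T_t(x)\le2\pi\sqrt d\,e^{-t}$. By Theorem 2(b), SPOOL reaches gap $O(1/d)$ after $O(\log d)$ bits, with probability at least $1-2/d^2$.

### 7.3 SOME QUERY ASSUMPTION IS NECESSARY

Let $x$ be uniform on $\{\pm1\}^d$, and let $q=e_j$ be a uniformly random basis vector. The certificate $(j,x_j)$ has $\lceil\log_2d\rceil+1$ bits and gap zero. An $\ell$-bit query-independent code determines at most $\ell$ coordinates on average. Its gap is at least $4$ whenever $x_j=-1$ and coordinate $j$ is undetermined, which has probability at least $1/2-\ell/d$.

## 8 CONCLUSION

For Gaussian queries and any data distribution, one sequential code matches all exact per-vector refinement methods, up to a constant factor in bits and a small slack in accuracy. We have not shown that the slack can be removed, and we have not optimized the constants. The general construction is not computationally efficient. Efficient versions beyond the log-concave case remain open.

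## A THEORETICAL ANALYSIS OF SPOOL

Step 1 proves the Gaussian inequality, and Steps 2–3 deduce Theorem 1. Steps 4–7 prove the remaining results.

### SETUP AND TOOLS

Information is measured in nats. Write $\tilde x=2\Sigma^{1/2}x$, so that $\rho(x,x')=\|\tilde x-\tilde x'\|$. Then

$$\operatorname{gap}(q,x,P)=\sup_{x'\in P}\big[\langle y,\tilde x'-\tilde x\rangle-\|x'\|^2+\|x\|^2\big]. \tag{3}$$

For $x\in P$, this is a convex function of $y$ with Lipschitz constant at most the $\rho$-diameter of $P$.

For bounded $P$, let $\omega(P)=\mathbb E\sup_{x\in P}\langle G,\tilde x\rangle$. We use four known results. Only the first is needed for Theorems 1, 3 and 4.

**(T1)** (Duncan, 1970.) Let $V_s=\lambda sX+\beta_s$, where $X$ is bounded and $\beta$ is a Brownian motion independent of $(X,Y)$. Then

$$I(X;V_{[0,1]}\mid Y)=\frac{\lambda^2}2\int_0^1\mathbb E\big\|X-\mathbb E[X\mid Y,V_{[0,s]}]\big\|^2ds .$$

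**(T2)** (Fernique's bound; see Talagrand, 2021.) For any probability measure $\mu$,

$$\omega(P)\le C\sup_{x\in P}\int_0^{\operatorname{diam}P}\sqrt{\ln(1/\mu(B(x,r)))}\,dr .$$

The usual statement takes $\mu$ on $P$. Moving mass to a nearest point of the closure of $P$ changes only the constant.

**(T3)** (Majorizing measure theorem; Talagrand, 2021.) There are sets $N_n\subseteq P$, for $n\ge0$, with $|N_n|\le2^{2^n}$ and $\sum_n2^{n/2}\rho(x,N_n)\le C\omega(P)$ for every $x\in P$.

**(T4)** (Slicing theorem; Klartag & Lehec, 2025.) A log-concave probability density on $\mathbb R^j$ with covariance $\Lambda'$ is at most $C^j/\sqrt{\det\Lambda'}$.

### STEP 1: FEW NEAR-MAXIMIZERS

*Proof of Theorem 3.* Assume $n\ge2$. We bound from above, and then from below, the information that a noisy observation of a random $z_i$ carries about $i$.

**The diffusion.** Let $\gamma$ be the standard Gaussian measure, and let $E_i\subseteq\mathbb R^d$ be the event in the hypothesis. Choose $J$ uniformly from $\{1,\dots,n\}$ and put $X=z_J$. Given $J=i$, draw $Y_0$ from $\gamma(\cdot\mid E_i)$. This law has relative entropy at most $L$ with respect to $\gamma$, so $I(J;Y_0)\le L$.

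With an independent Brownian motion $\beta$, run the Ornstein–Uhlenbeck process

$$dY_s=-\tfrac12Y_s\,ds+d\beta_s .$$

Let $h_{i,s}$ be the density of $Y_s$ given $J=i$, relative to $\gamma$. For $s>0$ it is positive and smooth, with bounded derivatives. Put $u_s=\nabla\ln h_{J,s}(Y_s)$. The average relative entropy decreases at rate $\frac12\mathbb E\|u_s\|^2$, so

$$\int_0^1\mathbb E\|u_s\|^2ds\le2L. \tag{4}$$

Fix $\lambda>0$ and define

$$t(s)=2\lambda(1-e^{-s/2}),\qquad Z_s=Y_s+t(s)X,\qquad V_s=\lambda sX+\beta_s .$$

Since $t'+t/2=\lambda$, we have $dZ_s=-\frac12Z_s\,ds+dV_s$ and $Z_0=Y_0$. Thus $Z_s$ is a function of $(Y_0,V_{[0,s]})$. Let $m(s)$ be the minimum mean squared error in estimating $X$ from $(Y_0,V_{[0,s]})$.

**The potential.** For $w\in\mathbb R^n$, set

$$\Phi(s,w)=\mathbb E\Big[\max_j\big(\langle Z_s,z_j\rangle+w_j\big)-\langle Z_s,X\rangle-w_J\Big],\qquad\Phi(s)=\min_w\Phi(s,w).$$

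The minimum exists because $\Phi(s,\cdot)$ is invariant under adding constants and is coercive on $\{\sum_jw_j=0\}$. Clearly $\Phi\ge0$. Taking $w=b$ gives $\Phi(0)\le g$.

Let $\hat X$ be the point $z_j$ attaining the inner maximum. It is almost surely unique, since $Z_s$ has a density. Differentiation followed by Gaussian integration by parts gives, for $s>0$,

$$\partial_s\Phi(s,w)=t'(s)\,\mathbb E\langle\hat X-X,X\rangle-\tfrac12\mathbb E\langle\hat X-X,u_s\rangle. \tag{5}$$

By (4), these derivatives have an integrable bound that does not depend on $w$. Each $\Phi(\cdot,w)$ is also continuous at $0$. Hence $\Phi$ is absolutely continuous on $[0,1]$. Wherever it is differentiable, its derivative equals (5) at a minimizing $w$.

At a minimizer, stationarity in $w_j$ gives $\Pr[\hat X=z_j]=1/n$. So $\hat X$ has the same law as $X$. Writing $v=\mathbb E\|\hat X-X\|^2$, we obtain $\mathbb E\langle\hat X-X,X\rangle=-v/2$.

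Moreover, $v\ge m(s)$ because $\hat X$ is a function of $Z_s$, and $t'\ge\lambda/2$ on $[0,1]$. Therefore, for almost every $s$,

$$\Phi'(s)\le-\frac\lambda4v+\frac12\sqrt{v\,\mathbb E\|u_s\|^2}\le-\frac\lambda8m(s)+\frac{\mathbb E\|u_s\|^2}{2\lambda}.$$

Integrating and using (4) yields $\int_0^1m(s)\,ds\le8g/\lambda+8L/\lambda^2$. By (T1),

$$I(J;V_1)\le I(J;Y_0)+I(J;V_{[0,1]}\mid Y_0)\le5L+4\lambda g. \tag{6}$$

**Using separation.** Let $p_j$ be the density of $N(\lambda z_j,I)$. For $i\ne j$ we have $\int\sqrt{p_ip_j}\le e^{-\lambda^2a^2/8}$. The inequality $\sum r_j\le(\sum\sqrt{r_j})^2$ and Jensen's inequality give

$$I(J;V_1)=\ln n-\mathbb E\ln\sum_j\frac{p_j(V_1)}{p_J(V_1)}\ge\ln n-2\ln\big(1+ne^{-\lambda^2a^2/8}\big).$$

Choose $\lambda=\sqrt{8\ln n}/a$ and compare with (6):

$$\ln n\le2\ln2+5L+\frac{4g}{a}\sqrt{8\ln n}\le2\ln2+5L+\frac{\ln n}2+\frac{64g^2}{a^2}.$$

Rearranging proves the theorem. □

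### STEP 2: SPLITTING A RIVAL CELL

With the parameters in (2), define the useful part of a cell $A$ by

$$S(A,g)=\{x\in A:\Pr_q[\operatorname{gap}(q,x,A)\le g]\ge e^{-L}\}.$$

This set is closed, because the gap is continuous in $x$.

**Lemma 1** (Splitting). *Under A2 and A3, for every $g>0$ the set $S(A,g)$ is a union of at most $K$ cells that are $g$-tight. Each such piece $P$ also satisfies $\mathbb E_q\operatorname{gap}(q,x,P)\le2g$ for all $x\in P$.*

*Proof.* Put $a=\varepsilon g/(12\kappa\sqrt{2L})$. Take any $n$ points of $S(A,g)$ at pairwise $\rho$-distance at least $a$.

Call a value $w$ of $W$ good for such a point $x$ if $\Pr[\operatorname{gap}(q,x,A)\le g\mid W=w]\ge e^{-L}/2$. For each point, $W$ is good with probability at least $e^{-L}/2$. Some $w$ is therefore good for at least $ne^{-L}/2$ of the points.

Apply Theorem 3 to these points, with vectors $\tilde x$, offsets $\langle w,\tilde x\rangle-\|x\|^2$, and $L+\ln2$ in place of $L$. Its hypothesis holds by (3), since restricting the supremum to these points only enlarges the events. We get

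$$\ln n\le11L+11+128g^2/a^2\le\ln K .$$

Balls of radius $a$ around a maximal separated set thus cut $S(A,g)$ into at most $K$ closed pieces of diameter at most $2a$.

Fix a piece $P$ and $x\in P$, and let $\varphi(y)=\operatorname{gap}(q,x,P)$. This function is convex and $2a$-Lipschitz. Since $P\subseteq A$, we have $\Pr[\varphi\le g]\ge e^{-L}$. The lower-tail bound from A3 now forces

$$\mathbb E\varphi\le g+2a\kappa\sqrt{2L}=(1+\varepsilon/6)g .$$

The upper-tail bound then gives $\Pr[\varphi>(1+\varepsilon/3)g]\le e^{-L}$. □

### STEP 3: INSTANCE OPTIMALITY

*Proof of Theorem 1.* Rounding up, we may assume that $R$ is a power of two. Apply Lemma 1 to every $A\in\mathcal A$ at every level. This produces at most $2^RK|\mathcal G_R|$ pieces.

Each piece is tight at its level. By the stopping rule of Section 5, the part of it left uncovered at that level has mass below $\eta$. Let $U$ be the union of these uncovered parts. Then $\mu(U)\le e^{-L}\le4^{-R}$.

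Fix $x$. Let $g^*(x)$ be the smallest level $g$ such that $x\in S(A,g)$ for some $A\in\mathcal A$, or $\infty$ if there is none. Consider the largest level below $g^*(x)$, if there is one. By a union bound over $\mathcal A$, the probability that $\operatorname{gap}_{\mathcal A}(q,x)$ is at most that level is at most $2^Re^{-L}$.

Every $g\in I_R$ has a level in $[g,(1+\varepsilon/3)g]$. So, outside the event just described,

$$\operatorname{gap}_{\mathcal A}(q,x)\le g\ \Longrightarrow\ g^*(x)\le(1+\varepsilon/3)g\qquad\text{for all }g\in I_R. \tag{7}$$

Now let $x\notin U$ with $g^*(x)<\infty$. Then $x$ is covered at level $g^*(x)$, so block $R$ names a cell that is tight at this level or a smaller one. Except with probability $e^{-L}$, the gap of that cell is at most $(1+\varepsilon/3)g^*(x)$.

Since $(1+\varepsilon/3)^2\le1+\varepsilon$ and $(2^R+1)e^{-L}\le2^{-R}$, this proves (1). □

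### STEP 4: THE CHAINING LOWER BOUND

*Proof of Theorem 2(a).* Condition on $W=w$. Then A3 holds with $\kappa=1$. Take $\varepsilon=1$ in (2) and form the pieces of Step 3. Neither these pieces nor (7) require $R$ to be a power of two.

Let $P$ be a piece at level $g$, and put $b(x)=\langle w,\tilde x\rangle-\|x\|^2$. Lemma 1 says that, for every $x\in P$,

$$\mathbb E\sup_{x'\in P}\big[\langle G,\tilde x'-\tilde x\rangle+b(x')-b(x)\big]\le2g .$$

Hence $b$ varies by at most $2g$ on $P$, and so $\omega(P)\le4g$.

Take the sets $N_n$ from (T3), and let $\eta_n=\eta\,2^{-2^n-n-1}$. For each $n$ and each $v\in N_n$, discard the points $x$ with $\mu(B(v,\rho(v,x)))<\eta_n$. These points have mass at most $\eta_n$. In total we discard mass at most $\eta$ per piece, and at most $e^{-L}$ over all pieces.

For a remaining $x\in P$, put $r_n=2\rho(x,N_n)$. The triangle inequality gives $\mu(B(x,r_n))\ge\eta_n$.

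Let $t=\ln(1/\eta)+2=O(R)$. The integrand defining $T_t(x)$ vanishes for $r\ge r_0$ and is at most $2^{(n+1)/2}$ for $r\ge r_n$. Since $r_n\to0$,

$$T_t(x)\le\sum_{n\ge1}2^{(n+1)/2}r_{n-1}\le C\omega(P)\le Cg .$$

Apply this at level $g^*(x)$ and use (7). The failure probability is at most $(2^R+1)e^{-L}\le2^{1-R}$ for every $w$. □

### STEP 5: ATTAINING THE LOWER BOUND

*Proof of Theorem 2(b).* Let $g\in I_R$ be a power of two, and put $r=g/\sqrt R$. The integrand of $T_R$ is nonincreasing, so $T_R(x)\le g$ implies $\mu(B(x,r))\ge e^{-2R}$. A packing argument therefore splits $\{x:T_R(x)\le g\}$ into at most $e^{2R}$ pieces of diameter at most $4r$.

By (T2), each piece has $\omega(P)\le C(g+4r\sqrt R)\le Cg$. The norm terms in (3) cancel, so the mean gap of any $x\in P$ is $\omega(P)$. By Gaussian concentration, its gap is at most $\omega(P)+4r\sqrt{2R}\le Cg$, except with probability $e^{-R}$.

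The closures of these pieces, over all powers of two in $I_R$, form a $6R$-bit family. For each $x$, use the piece at the smallest such power that is at least $T_R(x)$. Now apply Theorem 1 with budget $R'=C'R$, where $C'\ge6$ is large enough that $2Cg\in I_{R'}$ for all $g\in I_R$. The total failure probability is at most $e^{-R}+2^{1-R'}\le2^{1-R}$. □

### STEP 6: THE WHOLE DATABASE

*Proof of Theorem 4.* Let $R_0$ be the least power of two that is at least $2\log_2(4N/\delta)$. For each power of two $R\ge R_0$ and each of the $2^M$ models, apply Theorem 1 to the certificates of at most $R$ bits. This gives an exceptional set $U$.

Put $j=\lfloor M/R\rfloor+1$. Since $N\le2^{R/2}$, the probability that some model's set $U$ contains $j$ database points is at most

$$2^M(N4^{-R})^j\le2^{M-3Rj/2}\le2^{-R/2}.$$

These probabilities sum to at most $\delta/2$. Outside these events, the chosen model has at most $\sum_RM/R\le M/\log_2N$ exceptional points over all budgets.

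Now condition on the database. Except with probability $N\sum_R2^{-R}\le\delta/2$ over $q$, implication (1) holds for every other point at all these budgets.

Consider such a candidate with $\Delta_i\in[2^{-N},2^N]$ and $R_i<\infty$. Let $R$ be the least power of two that is at least $\max(R_i,R_0)$. Let $g$ be the larger of its rival gap and $2^{-2^R}$. Then $g\in I_R$ and $(1+\varepsilon)g<\Delta_i$. So its key exceeds $\tau$ after $\ell=C\kappa^2R/\varepsilon^2$ bits.

Algorithm 1 stops before it removes any key above $\tau$. If the vector is fetched before $\ell$ bits have been read, then $F\le\ell$. In either case the cost is at most $2\ell$. The bound $2F$ is immediate from line 4. □

### STEP 7: LOG-CONCAVE DATA

*Proof of Corollary 1.* Project $\tilde x$ onto its first $j$ principal axes. This marginal is log-concave, with standard deviations $2s_1,\dots,2s_j$. A $j$-dimensional ball of radius $r$ has volume at most $(Cr/\sqrt j)^j$. By (T4), for every $x$ and $u>0$,

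$$\ln\frac1{\mu(B(x,c\sqrt j\,u))}\ge j+\sum_{i\le j}\ln\frac{s_i}u .$$

Let $j_0$ be the number of $s_i$ above $\theta$. For $j>j_0$, use this inequality with $u=s_j$. For $j\le j_0$, use it with $j_0$ in place of $j$ and $u=\theta$. In both cases, the integrand of $T_{H(\theta)}(x)$ is at least $\sqrt j$ for $r\le c\sqrt j\min(s_j,\theta)$. Hence

$$T_{H(\theta)}(x)\ge\sum_j\big(\sqrt j-\sqrt{j-1}\big)\,c\sqrt j\min(s_j,\theta)\ge\tfrac c2D(\theta).$$

Theorem 2(a) now gives the lower bound. The restriction to $I_R$ is harmless here. Only one value of $g$ is involved, and rescaling $x$ and $q$ together makes it equal to $1$.

For the upper bound, $\Sigma=\Lambda$ means that the $s_i$ are the PCA variances. For each $i$ with $s_i>e\theta$, store the grid interval of length $\theta/\sqrt{s_i}$ that contains the centered coordinate. An Elias code does this in $O(\ln(s_i/\theta))$ expected bits.

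As the lower bound, use the sum of squared distances from the query coordinates to these intervals. A stored coordinate contributes expected gap at most

$$2(\theta/\sqrt{s_i})\,\mathbb E|q_i-x_i|\le2\sqrt2\,\theta .$$

An omitted coordinate contributes $2s_i\le2e\min(s_i,\theta)$. The total is at most $6D(\theta)$. □
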